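# The Fixed Point Residual in the Step Size of a Modified CQ Algorithm: Strong Convergence and the Critical Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract :** The modified CQ algorithm of Kesornprom, Pholasa and Cholamjiak has the term $\|x_n-Tx_n\|^2$ in the denominator of its step size. We show that this term forces strong convergence, without a viscosity step, provided that each constraint has its own error bound and that the constraint sets are quasi-symmetric about a common solution (for instance, affine). No closed range or regularity of the intersection is needed. If the exponent $2$ is replaced by $\theta>0$, this statement holds if and only if $\theta\le2$. More precisely, a term $\omega(\|x_n-Tx_n\|)$ suffices when $\omega(r)\ge r^2/\log^4(1/r)$ near $0$. If the power $4$ is replaced by an iterated logarithm of $1/r$, strong convergence fails on a linear problem, for every constant $\rho\in(0,4)$ and every constant Mann parameter $\beta\in(0,1/2)$.

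**Keywords :** multiple-sets split feasibility problem; relaxed CQ algorithm; self-adaptive step size; weak and strong convergence; fixed point problem.

**2010 Mathematics Subject Classification :** 47J25; 47H09; 65K10.

## 1 Introduction

Let $H$ and $K$ be real Hilbert spaces and let $A:H\to K$ be a bounded linear operator. The multiple-sets split feasibility problem (MSFP) of Censor et al. [1] asks for a point of

$$S=\Big\{x\in\bigcap_{i=1}^{N_1}C_i:\ Ax\in\bigcap_{j=1}^{N_2}Q_j\Big\},\tag{1.1}$$

where $C_i\subset H$ and $Q_j\subset K$ are closed and convex. At the $n$th step, a relaxed CQ algorithm replaces these sets by half-spaces and takes a gradient step for the resulting proximity function $p_n$, defined in (3.1) below. To avoid estimating $\|A\|$, López et al. [2] introduced the step size

$$\tau_n=\frac{\rho_np_n(x_n)}{\|\nabla p_n(x_n)\|^2},\qquad 0<\rho_n<4.\tag{1.2}$$

Kesornprom et al. [3] looked for a point of $\Gamma=S\cap F(T)$, where $F(T)$ is the fixed point set of a nonexpansive mapping $T:H\to H$. Their Algorithm 3.3 reads as follows.

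**Algorithm 1.1.** Choose $x_1\in H$, $\beta_n\in(0,1)$ and $\rho_n\in(0,4)$, and compute

$$y_n=x_n-\tau_n\nabla p_n(x_n),\qquad x_{n+1}=\beta_ny_n+(1-\beta_n)Ty_n,\tag{1.3}$$

where

$$\tau_n=\frac{\rho_np_n(x_n)}{\|\nabla p_n(x_n)\|^2+\|x_n-Tx_n\|^2}.\tag{1.4}$$

They proved weak convergence, and they obtained strong convergence after adding a viscosity term. Their proofs draw no benefit from the term $\|x_n-Tx_n\|^2$, which distinguishes (1.4) from (1.2). It is natural to ask whether this term changes the behaviour of the algorithm, and whether the square is the right power.

Without an anchor, strong convergence requires additional assumptions, as Hundal's example [4] shows. One known route is regularity of the whole problem. Wang et al. [5] assumed bounded linear regularity, and Cegielski et al. [6] worked with a closed range and regular families of sets. Such conditions typically fail for ill-posed equations.

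A second route is symmetry. Baillon et al. [7] treated the iterates of one odd averaged mapping, and Borodin and Kopecká [8] treated cyclic and remote projections onto quasi-symmetric sets. These results do not cover the steps (1.2) or (1.4), which depend on the iterate and have no a priori upper bound. For a related cyclic method with steps of type (1.2), Leitão and Svaiter [9] proved weak convergence, and proved strong convergence after truncating the steps.

In this paper, we replace $\|x_n-Tx_n\|^2$ by $\omega(\|x_n-Tx_n\|)$ and locate the threshold for strong convergence. We assume an error bound for each constraint separately, and quasi-symmetry about a common solution. Write $\log^{(\nu)}$ for the $\nu$-fold iterated logarithm.

- If $\omega(r)\ge cr^2/\log^4(1/r)$ near $0$ for some $c>0$, the iterates converge strongly (Theorem 3.2). This includes Algorithm 1.1 as it stands.
- If $\omega(r)\le r^2/(\log(1/r))^{\log^{(\nu)}(1/r)}$ near $0$ for some $\nu\ge2$, then for all constant parameters $\rho\in(0,4)$ and $\beta\in(0,1/2)$ there is a linear problem on which they converge only weakly (Theorem 3.3). This includes the step (1.2).

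Thus (1.4) has the largest exponent that guarantees strong convergence on this class of problems.

The first proof compares the iterates with one of least residual, an idea used by Hanke et al. [10] and in [8]. The second borrows almost lossless quarter turns, the tilting of subspaces and the gluing of blocks from [4, 11, 12, 13]. In [11, 12, 13] the order of the projections can be chosen freely. Here we need turns of polynomial length, and we must realize them by one orbit whose step sizes are dictated by the algorithm.

## 2 Preliminaries

We use the following notation:

- $\to$ and $\rightharpoonup$ denote strong and weak convergence;
- $P_D$ is the metric projection onto $D$, and $s^+=\max\{s,0\}$;
- a Euclidean space is a finite-dimensional real Hilbert space.

A closed convex set $D$ is *quasi-symmetric about* $z\in D$ if for every $w\in D$ there is $\delta>0$ with $z-\delta(w-z)\in D$. This holds if $D$ is affine, if $D$ is symmetric about $z$, or if $z$ is an interior point. The uniformity of $\delta$ in the next proof is known (see [8]); we include the short argument.

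**Lemma 2.1.** *Let $D$ be quasi-symmetric about $0$ and let $R>0$. There is $\kappa>0$ with the following property. If $\langle v,x-w\rangle\ge0$ for all $w\in D$, then*

$$|\langle v,y\rangle|\le\kappa\langle v,x\rangle+\|v\|\operatorname{dist}(y,D)\qquad\text{whenever }\|y\|\le R.$$

*Proof.* The complete metric space $D_R=\{w\in D:\|w\|\le R\}$ is the union of the closed sets $\{w\in D_R:-w/m\in D\}$, $m\ge1$. By Baire's theorem there are $m$, $w_0\in D_R$ and $s\in(0,1)$ such that $-((1-s)w_0+sw)/m\in D$ for all $w\in D_R$. A convex combination of this point with $w_0$ gives $-\delta w\in D$, where $\delta=s/(m+1-s)<1$.

Now let $w=P_Dy$, which lies in $D_R$. Both $\langle v,w\rangle$ and $-\delta\langle v,w\rangle$ are at most $\langle v,x\rangle$. Hence $|\langle v,w\rangle|\le\delta^{-1}\langle v,x\rangle$, and the claim follows. □

**Lemma 2.2.** *Let $X_1,\dots,X_m$, $m\ge2$, be subspaces of a Euclidean space $E$, and let $0<\eta<1$. There are a Euclidean space $E'\supset E$ and $2\lceil\log_2m\rceil$ subspaces of $E'$ such that each $P_{X_i}$, acting on $E'$, is within $\eta$ in norm of a product of at most $300m^4\eta^{-3}$ projections onto these subspaces.*

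*Proof.* Put $\delta=\eta/2$ and $E'=E\oplus X_1\oplus\dots\oplus X_m$. Let $J_i$ map $X_i\subset E$ onto its new copy, and set $X_i'=(I+\delta J_i)X_i$. Then $\|P_{X_i'}-P_{X_i}\|\le\delta$. The operator $R_i=\delta^{-1}(I+\delta J_i)J_i^*$ has norm at most $2/\delta$. It is the identity on $X_i'$, has range $X_i'$, and vanishes on $X_j'$ for $j\ne i$.

Label the indices $i$ by distinct binary words $(i_1,\dots,i_b)$ of length $b=\lceil\log_2m\rceil\le m$. The required subspaces are

$$Z_{s,\varepsilon}=\sum_{j:\,j_s=\varepsilon}X_j',\qquad 1\le s\le b,\quad \varepsilon\in\{0,1\}.$$

Fix $i$ and write $Z_s=Z_{s,i_s}$, so that $Z_s\supset X_i'$. Each $R_j$ with $j\ne i$ vanishes on some $Z_s$, and $I-\sum_jR_j$ vanishes on $Z_1$. Therefore

$$\operatorname{dist}(y,X_i')\le\|y-R_iy\|\le\frac{4m}{\delta}\max_s\operatorname{dist}(y,Z_s).$$

Let $U=P_{Z_b}\cdots P_{Z_1}$. By the Pythagorean theorem and the Cauchy–Schwarz inequality,

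$$\operatorname{dist}(y,Z_s)^2\le\|y-P_{Z_s}\cdots P_{Z_1}y\|^2\le b(\|y\|^2-\|Uy\|^2).$$

Thus $\|Uy\|^2\le(1-\delta^2/(16m^3))\|y\|^2$ for $y\perp X_i'$. Also, $U$ fixes $X_i'$ pointwise and preserves its orthogonal complement. For $N=\lceil32m^3\delta^{-3}\rceil$ we obtain $\|U^N-P_{X_i'}\|\le e^{-1/\delta}\le\delta$. Finally, $bN\le300m^4\eta^{-3}$. □

**Lemma 2.3.** *For every $\nu\ge1$ there is $M$ with the following property. For each large integer $k$, some Euclidean space contains orthonormal vectors $\mathbf e,\mathbf e'$ and at most $M\log^{(\nu)}k$ subspaces such that a product $U$ of at most $k^M$ projections onto these subspaces satisfies $\|U\mathbf e-\mathbf e'\|\le Mk^{-2}$.*

*Proof.* In the plane, project $\mathbf e$ successively onto the $k^2$ lines at angles $j\pi/(2k^2)$ from $\mathbf e$, $1\le j\le k^2$. The result is $\cos^{k^2}(\pi/(2k^2))\mathbf e'$, which is within $2k^{-2}$ of $\mathbf e'$.

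Now apply Lemma 2.2 $\nu$ times, each time with $\eta=k^{-2}/N$, where $N$ is the current length of the product. All factors are contractions, so each application adds at most $k^{-2}$ to the error. It keeps the length polynomial in $k$ and replaces the number $m$ of subspaces by $2\lceil\log_2m\rceil$. □

## 3 Main Results

### 3.1 Strong Convergence Theorem

As in [3], let $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$, where $c_i:H\to\mathbb R$ and $q_j:K\to\mathbb R$ are convex and subdifferentiable, with subdifferentials bounded on bounded sets. Given $x_n$, choose $\xi_i^n\in\partial c_i(x_n)$ and $\zeta_j^n\in\partial q_j(Ax_n)$, and put

$$C_i^n=\{x:c_i(x_n)\le\langle\xi_i^n,x_n-x\rangle\},\qquad Q_j^n=\{y:q_j(Ax_n)\le\langle\zeta_j^n,Ax_n-y\rangle\}.$$

Then $C_i\subset C_i^n$ and $Q_j\subset Q_j^n$. For fixed positive weights $l_i,\lambda_j$, define

$$p_n(x)=\frac12\sum_il_i\|x-P_{C_i^n}x\|^2+\frac12\sum_j\lambda_j\|Ax-P_{Q_j^n}Ax\|^2.\tag{3.1}$$

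**Algorithm 3.1.** Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\omega(0)=0$. Choose $x_1\in H$, $\beta_n\in(0,1)$ and $\rho_n\in(0,4)$, and iterate (1.3) with

$$\tau_n=\frac{\rho_np_n(x_n)}{\|\nabla p_n(x_n)\|^2+\omega(\|x_n-Tx_n\|)}.\tag{3.2}$$

If the denominator vanishes, set $\tau_n=0$.

We consider the following conditions on the problem.

**(H1)** On each bounded set, for some $\kappa>0$ and all $i,j$,

$$\operatorname{dist}(x,C_i)\le\kappa c_i(x)^+,\quad \operatorname{dist}(y,Q_j)\le\kappa q_j(y)^+,\quad \operatorname{dist}(x,F(T))\le\kappa\|x-Tx\|.$$

**(H2)** There is $z\in\Gamma$ such that $F(T)$ and every $C_i$ are quasi-symmetric about $z$, and every $Q_j$ is quasi-symmetric about $Az$.

Condition (H1) concerns one constraint at a time and does not involve $A$. It holds for distance functions, which correspond to exact projections, and for functions that take a negative value. It holds for $T$ if $T$ is a projection, a reflection $2P_D-I$, or a nonexpansive affine mapping with a fixed point for which $I-T$ has closed range.

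**Theorem 3.2.** *Assume (H1), (H2) and the following:*

*(a1) $\inf_n\rho_n(4-\rho_n)>0$;*

*(a2) $\inf_n\beta_n(1-\beta_n)>0$;*

*(a3) $\omega(r)\ge cr^2/\log^4(1/r)$ for some $c>0$ and all small $r>0$.*

*Then the sequence $(x_n)$ of Algorithm 3.1 converges strongly to a point of $\Gamma$. If $\Gamma$ is affine, the limit is $P_\Gamma x_1$.*

*Proof.* Translating $H$ by $z$ and $K$ by $Az$, we may assume that $z=0$. The symbol $\lesssim$ denotes inequality up to a constant independent of the iteration indices. Put

$$a_n=\sqrt{p_n(x_n)},\quad g_n=\nabla p_n(x_n),\quad r_n=\|x_n-Tx_n\|,\quad v_n=y_n-Ty_n,$$

$$b_{i,n}=x_n-P_{C_i^n}x_n,\quad d_{j,n}=Ax_n-P_{Q_j^n}Ax_n,\quad \ell_n=\|x_n\|^2-\|x_{n+1}\|^2.$$

Then $g_n=\sum_il_ib_{i,n}+\sum_j\lambda_jA^*d_{j,n}$, and $\|b_{i,n}\|,\|d_{j,n}\|,\|g_n\|\lesssim a_n$.

**Step 1. Basic estimates.** The projection inequality and the nonexpansiveness of $T$ give

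$$\begin{aligned}
\langle b_{i,n},x_n-w\rangle&\ge\|b_{i,n}\|^2&&(w\in C_i),\\
\langle d_{j,n},Ax_n-w\rangle&\ge\|d_{j,n}\|^2&&(w\in Q_j),\\
\langle v_n,y_n-w\rangle&\ge\tfrac12\|v_n\|^2&&(w\in F(T)).
\end{aligned}\tag{3.3}$$

In particular, $\langle g_n,x_n\rangle\ge2a_n^2$. Since $\tau_n\|g_n\|^2\le\rho_na_n^2$, expanding the two steps in (1.3) yields

$$\ell_n\ge\Big(2-\frac{\rho_n}2\Big)\tau_n\langle g_n,x_n\rangle+2\beta_n(1-\beta_n)\langle v_n,y_n\rangle\ge0.\tag{3.4}$$

Hence $(x_n)$ is bounded and $\sum_n\ell_n<\infty$. Using (a1), (a2) and $r_n\le\|v_n\|+2\tau_n\|g_n\|$, we also obtain

$$\tau_n\langle g_n,x_n\rangle,\quad\tau_na_n^2,\quad\langle v_n,y_n\rangle,\quad\|v_n\|^2,\quad r_n^2\ \lesssim\ \ell_n.\tag{3.5}$$

We have $c_i(x_k)\le\|\xi_i^k\|\|b_{i,k}\|$, and similarly for $q_j$. So (H1) gives

$$\operatorname{dist}(x_k,C_i)\lesssim a_k,\qquad\operatorname{dist}(Ax_k,Q_j)\lesssim a_k,\qquad\operatorname{dist}(x_k,F(T))\lesssim r_k.\tag{3.6}$$

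Apply Lemma 2.1 to the three lines of (3.3), and use $x_n-x_{n+1}=\tau_ng_n+(1-\beta_n)v_n$. With (3.5) and (3.6), this gives, for all $n$ and $k$,

$$|\langle x_n-x_{n+1},x_k\rangle|\lesssim\ell_n+\tau_na_na_k+\|v_n\|r_k.\tag{3.7}$$

**Step 2. One quantity controls both residuals.** Put

$$\bar\omega(s)=\max\{\omega(s),s^2\},\qquad\Phi(s)=(s^2\bar\omega(s))^{1/4},\qquad\Theta(s)=(\bar\omega(s)/\omega(s))^{1/4}\quad(s>0),$$

with $\Phi(0)=0$. Then $\Phi$ is an increasing homeomorphism of $[0,\infty)$. Define

$$m_n=\max\{r_n,\Phi^{-1}(a_n)\}.$$

If some $m_n$ vanishes, then $x_n\in\Gamma$ and the sequence is constant from that point on. So assume that every $m_n$ is positive. We claim that

$$m_n^2\lesssim\ell_n,\qquad\tau_na_n\Phi(m_n)\lesssim\Theta(m_n)\ell_n.\tag{3.8}$$

*Case 1: $m_n>r_n$.* Here $a_n=\Phi(m_n)$, so the second estimate follows from (3.5) and $\Theta\ge1$. Both $a_n^2$ and $\omega(r_n)$ are at most $\bar\omega(m_n)$. Therefore

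$$\ell_n\gtrsim\tau_na_n^2\gtrsim\frac{a_n^4}{a_n^2+\omega(r_n)}\ge\frac{m_n^2}2.$$

*Case 2: $m_n=r_n$.* The first estimate is contained in (3.5). The residual term in (3.2) gives $\tau_n\le4a_n^2/\omega(r_n)$. Hence

$$(\tau_na_n\Phi(r_n))^4\le\frac{4(\tau_na_n^2)^3\,r_n^2\,\bar\omega(r_n)}{\omega(r_n)}\lesssim\Theta(r_n)^4\ell_n^4.$$

This proves (3.8). In particular, $m_n\to0$.

If $m_k\le m_n$, then $a_k\le\Phi(m_k)\le(m_k/m_n)^{1/2}\Phi(m_n)$ and $r_k\le(m_k/m_n)^{1/2}m_n$. Thus (3.5), (3.7) and (3.8) imply

$$|\langle x_n-x_{n+1},x_k\rangle|\lesssim\ell_n\Big(1+\Theta(m_n)\sqrt{m_k/m_n}\Big)\qquad\text{if }m_k\le m_n.\tag{3.9}$$

**Step 3. The Cauchy property.** For an integer $s\ge1$, let $k(s)$ be the first index with $m_{k(s)}\le2^{-s}$. Then $k(s)\to\infty$. By (a3), $\Theta(m_n)\lesssim s$ whenever $m_n>2^{-s}$. Set

$$\varepsilon_s=s\sum_{n:\,m_n>2^{-s}}\ell_n\sqrt{2^{-s}/m_n}.$$

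Interchanging the sums gives $\sum_s\varepsilon_s/s\le4\sum_n\ell_n<\infty$. Hence $\liminf_s\varepsilon_s=0$. For $N<k=k(s)$, summing (3.9) over $N\le n<k$ gives

$$\|x_N-x_k\|^2=\|x_N\|^2-\|x_k\|^2-2\langle x_N-x_k,x_k\rangle\lesssim\sum_{n\ge N}\ell_n+\varepsilon_s.$$

Given $N\le N'$, compare both $x_N$ and $x_{N'}$ with $x_{k(s)}$, and let $s\to\infty$ along a subsequence on which $\varepsilon_s\to0$. We obtain

$$\|x_N-x_{N'}\|^2\lesssim\sum_{n\ge N}\ell_n.$$

So $(x_n)$ converges strongly to some $x^*$. Since $a_n,r_n\to0$, (3.6) shows that $x^*\in\Gamma$.

Finally, the derivation of (3.4) applies with any point of $\Gamma$ as origin. Thus the affine function $w\mapsto\|x_1-w\|^2-\|x^*-w\|^2$ is nonnegative on $\Gamma$. If $\Gamma$ is affine, this function is constant on $\Gamma$. Then $x_1-x^*\perp\Gamma-\Gamma$, that is, $x^*=P_\Gamma x_1$. □

### 3.2 Failure of Strong Convergence

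We now show that a slightly smaller term in the denominator is not enough.

**Theorem 3.3.** *Let $\rho_n\equiv\rho\in(0,4)$ and $\beta_n\equiv\beta\in(0,1/2)$. Suppose that, for some $\nu\ge2$ and all small $r>0$,*

$$\omega(r)\le r^2\big(\log(1/r)\big)^{-\log^{(\nu)}(1/r)}.\tag{3.10}$$

*Take $N_1=N_2=1$, $c_1=0$ and $q_1=\|\cdot\|$, so that $S=\ker A$, and fix any positive weights. Then there are separable Hilbert spaces $H$ and $K$, a bounded linear $A$, a nonexpansive linear $T$ and a point $x_1$ such that:*

*(i) $\|T-P_{F(T)}\|<1$ and $\Gamma=\{0\}$, so that (H1) and (H2) hold;*

*(ii) the sequence of Algorithm 3.1 satisfies $x_n\rightharpoonup0$ and $\inf_n\|x_n\|>0$.*

We first construct a nonconvergent orbit for a slowly varying family of positive operators. We then embed this orbit in the algorithm. Put

$$B=\frac2{1-2\beta},\qquad\sigma=\frac{\rho}{200B^2}\le\frac1{200}.$$

Call positive operators $W,W'$ *adjacent* if $e^{-\sigma}W\le W'\le e^\sigma W$. In the next two lemmas, $M$ denotes constants depending only on $\sigma$ and $\nu$.

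**Lemma 3.4.** *There is $M_0$ such that the following holds for all large $k$, with $L_k=\lceil M_0\log k\,\log^{(\nu)}k\rceil$. Given $s_0,\dots,s_{L_k}\in(0,e^{-k/2}]$, there are*

- *a Euclidean space with orthonormal vectors $\mathbf e,\mathbf e'$;*
- *positive definite operators $W_0,\dots,W_{L_k}\le I$, with $W_0=W_{L_k}=I$ and consecutive terms adjacent;*
- *a walk $0=i_1,i_2,\dots,i_N=L_k$ in $\{0,\dots,L_k\}$, with $|i_{n+1}-i_n|\le1$, which changes its value at most $k^M$ times,*

*such that*

$$(I-s_{i_N}W_{i_N})\cdots(I-s_{i_1}W_{i_1})\mathbf e=\mu\mathbf e',\qquad1-Mk^{-2}\le\mu\le1.$$

*Proof.* Take the vectors, the subspaces $X_1,\dots,X_m$ and the product $U$ from Lemma 2.3. Let $N_0$ be the length of $U$, and put

$$\Lambda=k^2N_0,\qquad d=\lceil2\sigma^{-1}\log\Lambda\rceil,\qquad d'=\lceil2\sigma^{-1}\log k\rceil.$$

For a subspace $X$, let $W(X,j)=I-(1-e^{-\sigma j})P_X$. The *excursion of depth $d$* for $X$ is the list of the operators $W(X,j)$ for $j=0,1,\dots,d,\dots,1,0$.

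Concatenate the excursions of depth $d$ for $X_1,\dots,X_m$, followed by the excursion of depth $d'$ for $\mathbb R\mathbf e'$. In the last excursion, replace the middle term $W'=W(\mathbb R\mathbf e',d')$ by the three terms $W',W'',W'$. Here $W''=W(\mathbb Rv,d')$, and the unit vector $v$ will be chosen below. Since $d=O(\log k)$, the list has at most $L_k$ terms if $M_0$ is large. Pad it with copies of $I$ to obtain $W_0,\dots,W_{L_k}$.

For each factor $P_X$ of $U$, in the order of application, move one index at a time to the middle of the excursion for $X$. Stay there for $\lceil\Lambda/s\rceil$ steps, where $s$ is the number $s_i$ at that index. These steps multiply $X^\perp$ by a number in $[0,e^{-\Lambda}]$ and $X$ by a number in $[1-2/\Lambda,1]$. Their product is therefore within $2/\Lambda$ of $P_X$.

After the last factor, move to the first of the three new terms. At most $(N_0+1)(L_k+1)$ steps have been spent moving, and each of them is within $e^{-k/2}$ of $I$. The current vector $w$ does not depend on $v$, and it satisfies $\|w-\mathbf e'\|\le Mk^{-2}$.

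We now remove this error exactly. Let $\psi\le Mk^{-2}$ be the angle between $w$ and $\mathbf e'$. Take $v$ in their span, at an angle $\chi\in[0,\psi]$ from $\mathbf e'$, on the side away from $w$. Stay at $W''$ for $\lceil2/s\rceil$ steps, where $s$ is again the number at that index. This multiplies $v$ by some $\mu_1\ge1-3k^{-2}$ and $v^\perp$ by some $\mu_2\in(0,e^{-2}]$. Neither number depends on $\chi$.

The image of $w$ is a positive multiple of $\mathbf e'$ when

$$\tan\chi=(\mu_2/\mu_1)\tan(\chi+\psi).$$

For large $k$ we have $\mu_2/\mu_1\le1/3$ and $\tan2\psi\le3\tan\psi$. So the intermediate value theorem gives a solution $\chi\in[0,\psi]$. The image has norm at least $\mu_1\|w\|\cos2\psi\ge1-Mk^{-2}$.

Finally, move to the index $L_k$. The remaining operators have $\mathbf e'$ as an eigenvector, and these steps reduce the norm by at most $L_ke^{-k/2}$.

It remains to check that $W'$ and $W''$ are adjacent. We have $\|(W'')^{1/2}-(W')^{1/2}\|\le\chi\le Mk^{-2}$ and $(W')^{1/2}\ge(2k)^{-1}I$. Hence $\|(W'')^{1/2}x\|/\|(W')^{1/2}x\|=1+O(1/k)$, uniformly in $x\ne0$, which suffices. □

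**Lemma 3.5.** *For every large odd $k_0$ there are a separable Hilbert space $Y$, injective positive operators $\Sigma_h\le I$ on $Y$ $(h\ge0)$, vectors $u_n\in Y$ with $\|u_1\|=1$, and integers $h_n\ge0$ and $k_n\ge k_0$ with $k_n\to\infty$, such that, with $t_n=2^{h_n}$:*

*(i) $e^{-3\sigma}\Sigma_h\le\Sigma_{h+1}\le e^{-\sigma}\Sigma_h$;*

*(ii) $u_{n+1}=u_n-t_n\Sigma_{h_n}u_n$, and $u_n$ lies in a closed $\Sigma_{h_n}$-invariant subspace on which $t_n\Sigma_{h_n}\le e^{-k_n/2}I$;*

*(iii) $h_{n+1}\le h_n+1$, $h_n\le5L_{k_n}$, and $\sum_{n:\,h_{n+1}\ne h_n}1/t_n<\infty$;*

*(iv) $u_n\rightharpoonup0$ and $\inf_n\|u_n\|>0$.*

*Proof.* Since $k_0$ is large, for $k\ge k_0$ we have

$$\sigma^{-1}\le L_k\le L_{k+1}\le\tfrac54L_k,\qquad2^{5L_k}\le e^{k/2}.$$

Put $b_k=L_k$ for odd $k$ and $b_k=4L_k$ for even $k$, and let $J_k=[b_k,b_k+L_k]$. The distance between $J_k$ and $J_{k+1}$ is at least $\sigma^{-1}$.

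Apply Lemma 3.4 with $s_i=(2e^{-2\sigma})^{b_k+i}e^{-k}$. This gives a space $E_k$, operators $W_i^{(k)}$ and a walk. Denote the two distinguished vectors by $\mathbf e_k,\mathbf e_{k+1}$, and write $E_k=\operatorname{span}\{\mathbf e_k,\mathbf e_{k+1}\}\oplus E_k^\circ$. Let $Y$ be the Hilbert sum of the lines $\mathbb R\mathbf e_k$ and the spaces $E_k^\circ$, $k\ge k_0$. Thus $E_k\perp E_{k'}$ when $|k-k'|\ge2$.

Choose a $\sigma$-Lipschitz function $f_k:[0,\infty)\to[k-1,k]$ that equals $k-1$ on $J_{k-1}$ and $k$ on $J_k$, where $J_{k_0-1}=\emptyset$. Define $\Sigma_h=e^{-2\sigma h}\widetilde W_h$, with

$$\widetilde W_h=\begin{cases}e^{-k}W^{(k)}_{h-b_k}&\text{on }E_k,\ \text{if }h\in J_k,\\ e^{-k}I&\text{on }E_k^\circ,\ \text{if }h\notin J_k,\\ e^{-f_k(h)}I&\text{on }\mathbb R\mathbf e_k,\ \text{if }h\notin J_{k-1}\cup J_k.\end{cases}$$

For each $h$, the listed spaces form an orthogonal decomposition of $Y$.

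On each $E_k$ with $h,h+1\in J_k$, the operators $\widetilde W_h$ and $\widetilde W_{h+1}$ are adjacent by Lemma 3.4. Consider the orthogonal complement of these spaces. Since each list begins and ends with $I$, both operators equal $e^{-k}I$ on each remaining $E_k^\circ$. They multiply each remaining $\mathbf e_k$ by $e^{-f_k(h)}$ and $e^{-f_k(h+1)}$, respectively. So they are adjacent on $Y$, which proves (i).

Start from $u_1=\mathbf e_{k_0}$ and define $(h_n)$ in stages $k=k_0,k_0+1,\dots$, setting $k_n=k$ during stage $k$. In stage $k$, follow the walk of Lemma 3.4 shifted by $b_k$. If $k$ is odd, then append one step at each of the values $2L_k+1,\dots,4L_{k+1}-1$. These values lie between $J_k$ and $J_{k+1}$. At each of them, $\mathbf e_{k+1}$ is an eigenvector of $2^h\Sigma_h$ with eigenvalue at most $e^{-k/2}$. After an even stage, $h_n$ drops from $5L_k$ to $L_{k+1}$. Define $u_n$ by the recursion in (ii).

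Stage $k$ maps $\mathbf e_k$ to a multiple of $\mathbf e_{k+1}$ with coefficient at least $1-Mk^{-2}>0$. Throughout this stage, $u_n\in E_k$ and $L_k\le h_n\le5L_k$. This gives (ii), (iv) and the first two claims in (iii). The series in (iii) is at most $\sum_kk^M2^{-L_k}$, which converges because $L_k/\log k\to\infty$. □

*Proof of Theorem 3.3.* Rescaling $A$ reduces the proof to $\lambda_1=1$. For the given $c_1$ and $q_1$ we then have $p_n(x_n)=\frac12\|Ax_n\|^2$ and $\nabla p_n(x_n)=A^*Ax_n$. Take the objects of Lemma 3.5, with $k_0$ to be fixed in Step 2.

**Step 1. The mapping $T$ and the orbit.** Let $K=\ell^2(Y)\oplus\ell^2$. The copies of $Y$ are indexed by $i\ge0$, and $(\mathbf f_n)_{n\ge1}$ is the standard basis of $\ell^2$. On $H=Y\oplus K\oplus K$ define

$$T(u,w,w')=\Big(u,\ \frac{B^{-1}w'-\beta w}{1-\beta},\ \frac{-\beta w'}{1-\beta}\Big).$$

On $K\oplus K$ its norm is at most $(\beta+B^{-1})/(1-\beta)=1/(2-2\beta)<1$. Hence $T$ is nonexpansive, $F(T)=Y$ and $\|T-P_{F(T)}\|<1$. Moreover,

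$$(\beta I+(1-\beta)T)(u,w,w')=(u,B^{-1}w',0).\tag{3.11}$$

Put $\Delta_i=\Sigma_i-\Sigma_{i+1}$. By Lemma 3.5(i),

$$\tfrac\sigma2\Sigma_i\le\Delta_i\le3\sigma\Sigma_i,\qquad\sum_{i\ge h}\Delta_i=\Sigma_h,\qquad\Sigma_i\le(\tfrac32)^{h-i}\Sigma_h\quad(i\le h).\tag{3.12}$$

Define $R_h,G_h:Y\to\ell^2(Y)\subset K$ by

$$R_hu=\big(\mathbf 1_{\{i\ge h\}}\Delta_i^{1/2}u\big)_i,\qquad G_hu=\big(-\mathbf 1_{\{i<h\}}2^{i/2}\Delta_i^{1/2}u\big)_i.$$

Let $D$ multiply the $i$th copy of $Y$ by $2^{-i/2}$. Then

$$R_0+DG_h=R_h,\qquad R_0^*R_h=R_h^*R_h=\Sigma_h.\tag{3.13}$$

Summing geometric series with the help of (3.12), we find

$$\|G_hu\|^2\le9\sigma\,2^h\langle\Sigma_hu,u\rangle,\qquad\|2^hDR_hu\|^2\le6\sigma\,2^h\langle\Sigma_hu,u\rangle.\tag{3.14}$$

Set

$$\mathcal E_n=t_n\langle\Sigma_{h_n}u_n,u_n\rangle>0,\qquad\gamma_n=\sqrt{\sigma\mathcal E_n},\qquad w_n=G_{h_n}u_n+\gamma_n\mathbf f_n.$$

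The intended orbit is $x_n=(u_n,w_n,0)$.

By Lemma 3.5(ii), $\mathcal E_n\le e^{-k_n/2}$ and $t_n\langle\Sigma_{h_n}u_{n+1},u_{n+1}\rangle\le\mathcal E_n$. By (3.12), $2^{h'}\Sigma_{h'}\le2^{h+1}\Sigma_h$ whenever $h'\le h+1$. Hence

$$\mathcal E_{n+1}\le2\mathcal E_n,\qquad\|w_n\|^2\le10\sigma\mathcal E_n,\qquad\|w_{n+1}\|^2\le20\sigma\mathcal E_n.\tag{3.15}$$

In particular, $w_n\to0$. So $x_n\rightharpoonup0$ and $\inf_n\|x_n\|>0$ by Lemma 3.5(iv). It remains to construct $A$ so that Algorithm 3.1 generates $(x_n)$.

**Step 2. Adjusting the step size.** The residual $r_n=\|x_n-Tx_n\|=\|w_n\|/(1-\beta)$ satisfies $0<r_n^2\le\mathcal E_n\le e^{-k_n/2}$. Writing $k=k_n$, we obtain from (3.10) that

$$\frac{t_n^2\omega(r_n)}{\mathcal E_n}\le4^{5L_k}\exp\Big(-\log\frac k4\ \log^{(\nu-1)}\frac k4\Big).$$

The right side tends to $0$ as $k\to\infty$, because $L_k=O(\log k\,\log^{(\nu)}k)$. Define $\varepsilon_n$ by

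$$\varepsilon_n\mathcal E_n=\|t_n\Sigma_{h_n}u_n\|^2+\|t_nDR_{h_n}u_n\|^2+B^2\|w_{n+1}\|^2+t_n^2\omega(r_n).\tag{3.16}$$

The first term on the right is at most $e^{-k_n/2}\mathcal E_n$. By (3.14) and (3.15), the next two together are at most $(6+20B^2)\sigma\mathcal E_n\le\rho\mathcal E_n/8$. So we can fix $k_0$ such that $\varepsilon_n\le\rho/4$ for all $n$. The equation

$$\varepsilon_n+\sigma z_n^2=\frac\rho2(1+\sigma z_n)\tag{3.17}$$

then has a root $z_n\in[\rho/2,\ \rho/2+\sqrt{2/\sigma}\,]$. Put $\delta_n=\sqrt{z_n/t_n}$. Extend $D$ to a bounded self-adjoint operator on $K$ by $D\mathbf f_n=\delta_n\mathbf f_n$.

**Step 3. An operator that produces $w_{n+1}$.** We construct a bounded linear $V:K\to K$ such that

$$t_nV(R_{h_n}u_n+\delta_n\gamma_n\mathbf f_n)=-Bw_{n+1}\qquad(n\ge1).\tag{3.18}$$

Let $F_h=-B2^{-h}G_h(I-2^h\Sigma_h)^+$. The positive part $(I-2^h\Sigma_h)^+$ is a contraction commuting with $\Sigma_h$. So (3.14) gives $\|F_hu\|^2\le9\sigma B^22^{-h}\langle\Sigma_hu,u\rangle$. Together with (3.12), this yields

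$$\|(F_i-F_{i+1})u\|^2\le72B^22^{-i}\|\Delta_i^{1/2}u\|^2.$$

Hence there are operators $V_i:Y\to K$ with $V_i\Delta_i^{1/2}=F_i-F_{i+1}$ and $\|V_i\|\le9B2^{-i/2}$. They define a bounded operator on $\ell^2(Y)$ by $V(\eta_i)_i=\sum_iV_i\eta_i$. Telescoping gives $VR_h=F_h$. By Lemma 3.5(ii),

$$t_nVR_{h_n}u_n=-BG_{h_n}u_{n+1}.$$

On $\ell^2$, put

$$V\mathbf f_n=-\frac{B}{t_n\delta_n\gamma_n}\Big(\gamma_{n+1}\mathbf f_{n+1}+(G_{h_{n+1}}-G_{h_n})u_{n+1}\Big).$$

Note that $(t_n\delta_n\gamma_n)^2\ge\rho\sigma t_n\mathcal E_n/2$. By (3.15), the first term defines a weighted shift with bounded weights. The second term vanishes unless $h_{n+1}\ne h_n$. By (3.14) and (3.15), its contribution to $V\mathbf f_n$ has squared norm $O(1/t_n)$. It therefore defines a Hilbert–Schmidt operator, by Lemma 3.5(iii). Thus $V$ is bounded, and (3.18) holds.

**Step 4. Verification.** Define

$$A(u,w,w')=R_0u+Dw+V^*w',\qquad\text{so that}\qquad A^*y=(R_0^*y,Dy,Vy).$$

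Since $\|A(u,0,0)\|^2=\langle\Sigma_0u,u\rangle$ and $\Sigma_0$ is injective, $\Gamma=\{0\}$. By (3.13), $Ax_n=R_{h_n}u_n+\delta_n\gamma_n\mathbf f_n$. With (3.18), this gives

$$t_nA^*Ax_n=\big(t_n\Sigma_{h_n}u_n,\ t_nDR_{h_n}u_n+z_n\gamma_n\mathbf f_n,\ -Bw_{n+1}\big).$$

Consequently, by (3.16),

$$t_n\|Ax_n\|^2=(1+\sigma z_n)\mathcal E_n,\qquad t_n^2\big(\|A^*Ax_n\|^2+\omega(r_n)\big)=(\varepsilon_n+\sigma z_n^2)\mathcal E_n.$$

By (3.17), the step size (3.2) at $x_n$ is exactly $\tau_n=t_n$. The first and third components of $y_n=x_n-t_nA^*Ax_n$ are therefore $u_{n+1}$ and $Bw_{n+1}$. By (3.11), the next iterate is $(u_{n+1},w_{n+1},0)=x_{n+1}$, as required. □

**Corollary 3.6.** *Let $\omega(r)=r^\theta$ with $\theta>0$. The following are equivalent.*

*(i) Algorithm 3.1 converges strongly for every problem satisfying (H1) and (H2), every starting point, and all parameters satisfying (a1) and (a2).*

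*(ii) With $\rho_n\equiv2$ and $\beta_n\equiv1/3$, it converges strongly from every starting point for every problem $Ax=0$, $Tx=x$, written as in Theorem 3.3, in which $T$ is linear and nonexpansive and $\|T-P_{F(T)}\|<1$.*

*(iii) $\theta\le2$.*

*Proof.* Clearly (i) implies (ii). If $\theta>2$, then (3.10) holds with $\nu=2$, so (ii) fails by Theorem 3.3. If $\theta\le2$, then (a3) holds, and Theorem 3.2 gives (i). □

**Remark 3.7.** The two theorems leave a narrow range of functions undecided, for example $\omega(r)=r^2/\log^5(1/r)$ near $0$. The restriction $\beta<1/2$ in Theorem 3.3 is needed for the operator $T$ in (3.11); we make no claim about counterexamples with $\beta\ge1/2$.

## 4 Examples

The first example is an ill-posed problem covered by Theorem 3.2. The second shows that (H2) cannot be omitted.

**Example 4.1.** Let $H=K=L^2(0,1)$, and define

$$(Ax)(s)=\int_0^sx(t)\,dt,\qquad(Tx)(s)=x(1-s).$$

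Fix $z=Tz$ with $\|z\|_\infty<1$. Put $C_1=\{x:\|x\|_\infty\le1\}$, $c_1=\operatorname{dist}(\cdot,C_1)$ and $q_1(y)=\|y-Az\|$. The set $C_1$ has empty interior, but it is quasi-symmetric about $z$. Conditions (H1) and (H2) hold, and $\Gamma=\{z\}$. Under (a1) and (a2), Algorithm 1.1 therefore converges strongly to $z$ from every starting point.

For small fixed $\epsilon>0$, the points $x^{(k)}(s)=z(s)+\epsilon\cos(2\pi ks)$, $k\ge1$, lie in $C_1\cap F(T)$. They stay at distance $\epsilon/\sqrt2$ from $z$, although $Ax^{(k)}\to Az$. Thus the problem is not boundedly regular. The step size (1.4) at $x^{(k)}$ equals $2\rho_n\pi^2k^2/(3\lambda_1)$, so the step size rule is unbounded in every neighbourhood of the solution.

**Example 4.2.** Hundal [4] constructed a closed hyperplane $C_1$ and a closed convex cone $\mathcal C$ that intersect, and for which some sequence of alternating projections converges only weakly. Take $c_1=\operatorname{dist}(\cdot,C_1)$, $q_1=0$, $T=2P_{\mathcal C}-I$, $\rho_n\equiv2$ and $\beta_n\equiv1/2$. Let $x_1\in\mathcal C$ be a term of that sequence. By induction, $x_n=Tx_n$ and $x_{n+1}=P_{\mathcal C}P_{C_1}x_n$, for every $\omega$. Condition (H1) holds, but the convergence is not strong.
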